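# METASTABILITY IN DIFFUSION POLICY LEARNING: FAILURE OF POISSON POLICY ITERATION AND A SHARP SPECTRAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a diffusion policy draws actions from the stationary law of its sampler, an action Poisson equation yields an update that strictly improves the value and whose fixed points are globally optimal. We show that repeating this update need not lead to the optimum. Take zero reward on a flat torus and any prescribed step sizes bounded away from zero, including full steps. We construct smooth initial policies whose exact iterates improve forever while retaining an arbitrarily large loss. In this example the update is Howard's policy iteration for the simplest ergodic control problem with quadratic cost, so that algorithm is not globally convergent even on the circle. We also determine where such a failure can occur. For general rewards and a positive physical step, the limiting Bellman residual at each state is either zero or at least the spectral gap of an associated Schrödinger operator. For state-independent data, every initialization above the first excited level therefore converges to the optimum. Our counterexamples start arbitrarily close to this level, so the threshold is sharp.

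## 1 INTRODUCTION

A diffusion policy produces an action by running a stochastic sampler, and learning acts on the drift of that sampler. Q-Score Matching (Psenka et al., 2024) and its continuous-time version (Hua et al., 2025) fit the drift to a multiple of the critic's action gradient. Anonymous (2027) showed that, under stationary action resampling, a fixed multiple can improve the first update and still make later updates diverge. That work replaces the critic gradient by the gradient of the solution of an action Poisson equation. The resulting update strictly increases the value unless the policy is a fixed point, and every fixed point is globally optimal.

These facts imply that the values converge, but they do not identify the limit. It is natural to expect the optimum. The action space is compact, the sampler is uniformly elliptic, the control cost is strongly convex, and there are no spurious fixed points. The only missing ingredient is a bound on the drift along the iteration.

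We ask whether the limit is always optimal and, if not, which property of a policy guarantees that it is. Our contributions are the following.

(1) **Strict improvement without convergence to the optimum.** For every prescribed schedule of step sizes bounded away from zero, exact Poisson policy iteration can converge to a value arbitrarily far below the optimum (Theorem 4.1). This happens with zero reward, in every action dimension, and for every physical step $h\ge0$.

(2) **A sharp spectral threshold.** For general smooth data and $h>0$, the limiting Bellman residual at a state cannot lie strictly between zero and a Schrödinger spectral gap (Theorem 3.1). For state-independent data, the iteration converges to the optimum once it passes the first excited level. Our counterexamples show that this level cannot be lowered (Corollary 4.2).

(3) **A self-reproducing mechanism.** We identify a class of policies with two competing action modes that the iteration returns to, with the modes exchanged and the drift exponentially larger (Propositions 5.2 and 5.3). A degree argument selects an orbit that returns infinitely often.

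Section 2 discusses earlier work. Section 3 sets up the iteration and states the spectral alternative. Section 4 states the counterexample, Section 5 describes its mechanism, and Section 6 concludes. Appendices A–D contain the proofs.

## 2 Related work

**Policy iteration for controlled diffusions.** Howard's algorithm (Howard, 1960) is a Newton method for the Bellman equation (Puterman & Brumelle, 1979); see Gomes et al. (2026) for viscous Hamilton–Jacobi equations. For Riccati equations it is the quasilinearization of Bellman & Kalaba (1965), whose sign property for the Newton residual we use throughout. Global rates are known for finite-horizon problems (Kerimkulov et al., 2020; Ma et al., 2024) and for sufficiently discounted ones (Wang & Zhou, 2026). These results do not apply to the Poisson update. Its action variable evolves with no discounting, even when physical time is discounted.

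**Average-reward policy iteration.** Convergence theorems under stability conditions include Meyn (1997) and Anulova & Veretennikov (2019). The closest positive result is due to Cacace et al. (2021, Theorem 4.2). They treat ergodic problems on the torus with Hamiltonian $|p|^\gamma$, after restricting controls to a large ball. Theorem 4.1 shows that this restriction cannot be dropped, even for $\gamma=2$ with no coupling and no potential.

On the negative side, Dekker (1987) gives a multichain model with compact action sets in which the gains do not converge to the optimum. Arapostathis (2013) observes that on $\mathbb R^d$ a suboptimal limit is not excluded, because invariant laws may lose tightness. Zhong & Ye (2026) prove exponential iteration counts for finite deterministic models, where the algorithm still terminates at an optimum. We know of no earlier suboptimal limit for a uniformly elliptic problem on a compact space with quadratic control cost.

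**Ground states and control.** The link between quadratic ergodic control and principal eigenvalues is classical (Holland, 1978). It has been used to compute ground states by reinforcement learning (Barr et al., 2020) and to study Fisher-information regularization (Claisse et al., 2023). Starting beyond the second eigenvalue is a standard hypothesis for linear eigensolvers (Knyazev & Neymeyr, 2003). Here the update acts on the logarithm of a positive function, and the difficulty is to prevent that function from vanishing in the limit.

## 3 Poisson policy iteration and the spectral gap

### 3.1 Formulation and Preliminaries

We use the model of Anonymous (2027). The state and action spaces $\mathsf X,\mathsf A$ are flat tori. The reward $r$ and the physical coefficients $b_X,\sigma_X$ are smooth, $\sigma_X\sigma_X^\top$ is uniformly positive definite, and $\beta,\lambda_0>0$. Let $\mathcal L_X^a$ and $P_h$ be the generator and semigroup of the physical diffusion with the action held fixed.

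A policy is a smooth field $\Psi(x,a)$. Its sampler has generator $\mathcal A^\Psi=\Psi\cdot\nabla_a+\Delta_a$, and $\Pi^\Psi$ averages over the invariant action law at fixed $x$. We call $\Psi$ a *score field* if it is the action gradient of a smooth function. For a state function $V$, put

$$
w[V]=\begin{cases}r+h^{-1}(e^{-\beta h}P_hV-V),&h>0,\\ r+\mathcal L_X^aV-\beta V,&h=0.\end{cases}
$$

The value $V^\Psi$, the advantage rate $q^\Psi$ and the Poisson field $B^\Psi$ are determined by

$$
q^\Psi=w[V^\Psi]-\tfrac{\lambda_0}2\|\Psi\|^2,\qquad \Pi^\Psi q^\Psi=0,\qquad -\mathcal A^\Psi U^\Psi=q^\Psi,\qquad B^\Psi=\lambda_0^{-1}\nabla_aU^\Psi .
$$

*Poisson policy iteration* is

$$
\Psi_{k+1}=(1-\eta_k)\Psi_k+\eta_kB^{\Psi_k},\qquad \eta_k\in[\underline\eta,1],\quad\underline\eta>0. \tag{1}
$$

It preserves score fields. Write $V_k=V^{\Psi_k}$ and $V^*=\sup_\Psi V^\Psi$.

We use the following facts from Anonymous (2027, Theorem 4.1 and its proof). All iterates are smooth, and $V_{k+1}\ge V_k$. The inequality is strict everywhere unless $\Psi_k=B^{\Psi_k}$, in which case $V_k=V^*$. In particular, $V_k$ increases to a bounded function $V_\infty$.

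**State-free problems.** Suppose that $r$ and $\Psi_0$ depend only on $a$. Then so do all iterates, and they do not depend on $h$ or on the physical dynamics. The values are the constants

$$
V^\Psi=J(\Psi)/\beta_h,\qquad J(\Psi)=\Pi^\Psi\big[r-\tfrac{\lambda_0}2\|\Psi\|^2\big],
$$

where $\beta_h=(1-e^{-\beta h})/h$ and $\beta_0=\beta$. With $\eta_k\equiv1$, the update (1) is exactly Howard's algorithm for maximizing the ergodic reward $J$.

### 3.2 The spectral alternative

Let $\mu_0[V](x)>\mu_1[V](x)$ be the two largest eigenvalues of the Schrödinger operator $2\lambda_0\Delta_a+w[V](x,\cdot)$ on $\mathsf A$. The largest one is the Bellman residual (see Appendix A):

$$
\mu_0[V](x)=\sup_\Phi\ \Pi^\Phi\big[w[V]-\tfrac{\lambda_0}2\|\Phi\|^2\big](x). \tag{2}
$$

**Theorem 3.1 (Spectral alternative).** *Let $h>0$ and let $\Psi_0$ be a score field. At every state $x$,*

$$
\mu_0[V_\infty](x)=0\qquad\text{or}\qquad\mu_1[V_\infty](x)\ge0. \tag{3}
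$$

*If the first case holds at every state, then $V_\infty=V^*$. This is so whenever some iterate satisfies*

$$
\sup_x\mu_1[V_k]+\frac{\sup_x\mu_0[V_k]}{e^{\beta h}-1}<0. \tag{4}
$$

The second case of (3) says that the residual $\mu_0$ is at least the gap $\mu_0-\mu_1$. No bound on the initial drift or on its mixing time is assumed.

**Corollary 3.2 (Convergence above the first excited level).** *Consider a state-free problem with $h\ge0$, and let $\mathcal E_0>\mathcal E_1$ be the two largest eigenvalues of $2\lambda_0\Delta_a+r$. If $\Psi_0$ is a score field with $J(\Psi_0)>\mathcal E_1$, then $J(\Psi_k)\uparrow\mathcal E_0$ and $V_\infty=V^*$.*

## 4 Improvement without convergence to the optimum

The second case of (3) does occur. Let $\mathsf A=(\mathbb R/2\mathbb Z)^{d_a}$ and $r\equiv0$. The optimal policy is $\Psi\equiv0$, and

$$
V^*=0,\qquad\mathcal E_0=0,\qquad\mathcal E_1=-\Gamma,\qquad\Gamma:=2\pi^2\lambda_0 .
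$$

**Theorem 4.1 (Failure of Poisson policy iteration).** *Fix a sequence $(\eta_k)$ in $[\underline\eta,1]$, a number $\epsilon>0$ and an integer $N\ge1$. There is a smooth state-free score field $\Psi_0$ whose iterates satisfy*

$$
-(1+\epsilon)N^2\Gamma\ \le\ J(\Psi_0)<J(\Psi_1)<J(\Psi_2)<\cdots\ \le\ -N^2\Gamma .
$$

*Hence $V^*-V_\infty\ge N^2\Gamma/\beta_h$ at every state, for every $h\ge0$ and all physical dynamics. Moreover, $\|\Psi_k\|_\infty\ge\exp(\exp k)$ for infinitely many $k$.*

Taking $N=1$ and comparing with Corollary 3.2 gives the exact threshold.

**Corollary 4.2 (Sharp threshold).** *For $r\equiv0$ and every schedule in $[\underline\eta,1]$, the supremum of $J(\Psi_0)$ over the state-free score fields for which $V_\infty\ne V^*$ is exactly $\mathcal E_1$.*

**Remark 4.3.** The initial policy depends on the schedule and has a very large drift. It is selected by a topological argument, and we do not claim that failure is typical. The theorem does not cover clipped drifts or step sizes chosen adaptively from the iterates.

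## 5 Analysis on the circle

### 5.1 The Riccati form of the update

Let $d_a=1$ and $r\equiv0$, and write $y$ for the action. Consider $\Psi=-2u$, where $u$ is smooth, odd and 2-periodic. Then $u(0)=u(1)=0$, and we work on $[0,1]$. Integrals without limits are over this interval. Set

$$
\phi(y)=\exp\Big(-\int_0^yu\Big),\qquad E=\frac{\int\phi'^2}{\int\phi^2},\qquad v(y)=\phi(y)^{-2}\int_0^y(E\phi^2-\phi'^2). \tag{5}
$$

The invariant density is proportional to $\phi^2$, and $J(\Psi)=-2\lambda_0E$. The function $v$ is again smooth, odd and 2-periodic. It satisfies

$$
v'=2uv-u^2+E, \tag{6}
$$

which is the Poisson equation for $B^\Psi=-2v$. Marking the next iterate by a subscript $+$, the update becomes $u_+=u+\eta d$ with $d=v-u$.

Call $(u,G)$ an *admissible pair* if $G>0$ and $R:=u^2-u'+G\ge0$. Since $\phi''+G\phi=R\phi$, integration by parts gives

$$
\delta:=G-E=\frac{\int R\phi^2}{\int\phi^2}\ge0,\qquad d(y)=\phi(y)^{-2}\int_0^y(R-\delta)\phi^2 . \tag{7}
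$$

We update $G$ along with $u$. By (6),

$$
G_+:=G-\eta\delta\qquad\text{gives}\qquad R_+=(1-\eta)R+(u_+-u)^2. \tag{8}
$$

Thus admissibility is preserved as long as $u\not\equiv0$. We call $\delta$ the *gain*, and we define the *reach* and the *barrier* by

$$
p=\frac{\pi}{2\sqrt G},\qquad b=-\log\min_{[0,1]}\phi\ \ge0 .
$$

The reach is the half-width of a well with hard walls and ground energy $G$. It is nondecreasing along the iteration. Our aim is to keep $p\le1/2$, and hence $G\ge\pi^2$, forever. The barrier measures how deep the well at $y=0$ is. The *reflection* $u(y)\mapsto-u(1-y)$ commutes with the iteration and exchanges the wells at $0$ and $1$.

### 5.2 A stage that reproduces itself

Suppose that $u\approx-e^\psi$ is a very large drift toward the right well. The iteration then goes through four phases.

1. Each update multiplies the large drift by about $1-\eta/2$. The right well widens until it meets a steep *cliff* of $\psi$, and the value then almost stops changing.
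2. On the left, $\psi$ has a gentler *ramp*, which keeps receding. Once the left side has more room than the right well, it is the better place to be.
3. The update responds by building a wall around the left well. The height of this wall is exponentiated at each step, until the left well holds almost all the mass.
4. The right well is now the worse one, and the next update sweeps it away with a far larger drift. This reproduces the starting picture, reflected.

The following definition records what is reproduced. In it, $\kappa\in(0,1/100]$ is a small constant depending only on $\underline\eta$.

**Definition 5.1 (Stage).** For a smooth $\psi$ on $[0,1]$ and a point $z$, put

$$
f=e^\psi,\qquad L=\log\int f,\qquad\ell=\log L,\qquad m=\exp(\ell^{1/10}),\qquad n=\psi'(z).
$$

An admissible pair with $p\ge2/5$ is a *stage* with data $(\psi,z)$ if:

- **(S1)** $2/5\le z\le1/2-1/\ell$ and $\exp(\ell^{1/2})\le n\le L^\kappa$.
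- **(S2)** $|\psi'|\le e^m$ and $|u+f|\le e^m$ on $[0,1]$.
- **(S3, ramp)** On $[0,z+1/m]$, we have $-20\le\psi'\le2n$ and $|u+f|\le2n$. On $[z-1/m,z+1/m]$, we have $\psi'\ge n/2$. Also $\psi(z)\ge n/m^2$.
- **(S4, cliff)** $\psi(1-z)=0$ and $\psi\le0$ on $[1-z,1]$. On $[1-z-1/m,1-z]$, we have $L/m\le-\psi'\le Lm$.
- **(S5)** $\psi(y_0)\ge m^2$ for some $y_0\in[0,p-1/\ell]$.

In the next two propositions, the iteration starts from a stage and $L$ exceeds a constant depending only on $\underline\eta$. Constants $c,C>0$ depend only on $\underline\eta$, and $o(1)$ tends to zero as $L\to\infty$, uniformly over stages and schedules. Put

$$
\gamma_k=\prod_{j<k}(1-\eta_j/2),\qquad\tau=\inf\{k:b_k>L^{1/4}\}.
$$

**Proposition 5.2 (Timing of the takeover).** *There is an integer $k_0=n^{1+o(1)}$ such that:*

(a) *$b_k\le2\log n$ for $k\le k_0$;*

(b) *$k_0<\tau\le k_0+C\log n$;*

(c) *if $k<\tau$ and $b_k\ge n^{1/5}$, then $b_{k+1}\ge e^{b_k/2}$ and $\tau=k+1$.*

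**Proposition 5.3 (Regeneration).** *Let $K=\tau-1$, and suppose that $n^{1/5}\le b_K\le n^{3/5}$. Then the reflection of $(u_{K+3},G_{K+3})$ is a stage, and its parameters satisfy*

$$
L^\sharp=(2+o(1))\,\gamma_{K+2}\,e^L,\qquad\log n^\sharp=L\,b_K\,n^{-1+o(1)}. \tag{9}
$$

Regeneration requires $b_K$ to fall in a window. By (9), moving $(L,b_K)$ across a suitable rectangle moves the next stage across the next such rectangle. Appendix D uses this to find one initial policy that hits every window.

## 6 Conclusion

Strict improvement and the absence of spurious fixed points do not make Poisson policy iteration globally convergent, and no constant damping repairs this. Two action modes can take turns as the dominant one while the drift between them grows without bound. Such a failure needs a Bellman residual at least as large as a spectral gap, and this bound is sharp. It remains open whether failure can occur on an open set of initial policies or from the uniform policy, and whether Theorem 3.1 extends to state-dependent problems at $h=0$.

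## A PROOFS FOR THE SPECTRAL ALTERNATIVE

Let $\omega_0(W)>\omega_1(W)$ be the two largest eigenvalues of $\Delta+W$ on $\mathsf A$. In this appendix, integrals are over $\mathsf A$ and constants are independent of $k$.

**Lemma A.1.** *Let $W_0\le W_1\le\cdots$ be smooth functions converging uniformly to $W_\infty$. Let $\phi_k>0$ be smooth with $\int\phi_k^2=1$, and put*

$$
\mathcal A_k=\Delta+2\nabla\log\phi_k\cdot\nabla,\qquad J_k=\int\big(W_k\phi_k^2-|\nabla\phi_k|^2\big).
$$

*Suppose that $\log\phi_{k+1}=(1-\eta_k)\log\phi_k+\eta_kU_k$ up to a constant, where $-\mathcal A_kU_k=W_k-|\nabla\log\phi_k|^2-J_k$. Then $J_k$ converges. Its limit either equals $\omega_0(W_\infty)$ or is at most $\omega_1(W_\infty)$.*

*Proof.* **A summable residual.** Let $\Pi_k$ denote integration against $\phi_k^2$. Put $e_k=W_k+\Delta\phi_k/\phi_k$, so that $\Pi_ke_k=J_k$. Let $D_k$ be $U_k-\log\phi_k$, shifted so that $\Pi_kD_k=0$. Then

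$$
-\mathcal A_kD_k=e_k-J_k,\qquad\phi_{k+1}=\phi_ke^{\eta_kD_k}/Z_k
$$

for a constant $Z_k$. Differentiating twice gives

$$
e_{k+1}=(1-\eta_k)e_k+\eta_kJ_k+\eta_k^2|\nabla D_k|^2+W_{k+1}-W_k .
$$

Define $I_0=\min e_0$, $I_{k+1}=(1-\eta_k)I_k+\eta_kJ_k$ and $R_k=e_k-I_k$. By induction,

$$
R_k\ge0,\qquad R_{k+1}\ge\eta_k^2|\nabla D_k|^2,\qquad\delta_k:=\Pi_kR_k=J_k-I_k=\frac{I_{k+1}-I_k}{\eta_k}. \tag{10}
$$

Since $I_k\le J_k\le\omega_0(W_\infty)$, we have $\sum\delta_k<\infty$. Hence $I_k$ and $J_k$ have a common limit, which is at most $\omega_0(W_\infty)$.

Suppose that the conclusion fails. Then, for some $\gamma>0$ and all large $k$,

$$
\omega_1(W_k)+\gamma\le I_k\le\omega_0(W_k)-\gamma . \tag{11}
$$

We show that $m_k:=\min\phi_k$ stays away from zero and that $\delta_k\ge cm_k^2$. This will contradict summability.

**Spectral bounds.** Conjugation gives

$$
\mathcal K_k:=\phi_k\mathcal A_k\phi_k^{-1}=\Delta+W_k-I_k-R_k .
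$$

By $R_k\ge0$, (11) and the min–max principle, the second eigenvalue of $\mathcal K_k$ is at most $-\gamma$. Thus $\Pi_k$ satisfies a Poincaré inequality with constant $1/\gamma$. By the Feynman–Kac formula, the kernels of $e^{\mathcal K_k}$ and $e^{\Delta+W_k}$ are bounded by $C$.

Let $\chi_k>0$ be the principal eigenfunction of $\Delta+W_k$, with $\int\chi_k=1$. The kernel bound gives $\chi_k\le C$. Since $R_k\phi_k=(\Delta+W_k-I_k)\phi_k$,

$$
\delta_k\ge cm_k\int R_k\phi_k\chi_k=cm_k\big(\omega_0(W_k)-I_k\big)\int\phi_k\chi_k\ge c'm_k^2. \tag{12}
$$

Next,

$$
\Pi_k|\nabla D_k|^2=-\langle\phi_kD_k,\mathcal K_k(\phi_kD_k)\rangle\ge\Pi_k(R_kD_k^2)-C\,\Pi_kD_k^2 .
$$

With the Poincaré inequality, this gives $\Pi_k(R_kD_k^2)\le C\,\Pi_k|\nabla D_k|^2$. On the other hand, $\Pi_k|\nabla D_k|^2=\Pi_k(R_kD_k)\le(\delta_k\Pi_k(R_kD_k^2))^{1/2}$. Therefore

$$
\Pi_kD_k^2\le C\,\Pi_k|\nabla D_k|^2\le C\delta_k . \tag{13}
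$$

**A pointwise bound on the update.** For $t\ge1$, the kernel bound, the spectral gap and (12)–(13) give

$$
|e^{t\mathcal A_k}D_k|=\phi_k^{-1}\big|e^{\mathcal K_k}e^{(t-1)\mathcal K_k}(\phi_kD_k)\big|\le Cm_k^{-1}e^{-\gamma t}\sqrt{\delta_k}\le Cm_k^{-2}e^{-\gamma t}\delta_k .
$$

Put $A_k=\log(C'/m_k)$, with $C'\ge1$ large enough that $A_k\ge1$ for all $k$. Taking $t=(1+2/\gamma)A_k$ gives

$$
D_k=\int_0^te^{s\mathcal A_k}(R_k-\delta_k)\,ds+e^{t\mathcal A_k}D_k\ge-C\delta_kA_k . \tag{14}
$$

**The normalizing constant.** By (10),

$$
\Pi_k|\nabla(\phi_{k+1}/\phi_k)|^2=\eta_k^2\,\Pi_{k+1}|\nabla D_k|^2\le\delta_{k+1}.
$$

The Poincaré inequalities for $\Pi_k$ and $\Pi_{k+1}$ now give

$$
\|\phi_{k+1}-\phi_k\|_2^2\le2\big(1-\langle\phi_k,\phi_{k+1}\rangle^2\big)\le C\delta_{k+1},\qquad\operatorname{Var}_{\Pi_{k+1}}D_k\le C\delta_{k+1}.
$$

Put $\zeta=\Pi_{k+1}D_k=\int D_k(\phi_{k+1}-\phi_k)(\phi_{k+1}+\phi_k)$. By Cauchy–Schwarz,

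$$
|\zeta|\le C\sqrt{\delta_{k+1}}\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}+|\zeta|\big).
$$

So $|\zeta|\le C(\delta_k+\delta_{k+1})$ for large $k$. The relative entropy of $\Pi_{k+1}$ with respect to $\Pi_k$ equals $2\eta_k\zeta-2\log Z_k$ and is nonnegative. Hence $\log Z_k\le C(\delta_k+\delta_{k+1})$.

Together with (14), this yields $A_{k+1}\le(1+C\delta_k)A_k+C(\delta_k+\delta_{k+1})$. So $A_k$ is bounded, and (12) contradicts $\sum\delta_k<\infty$. □

*Proof of (2), Theorem 3.1 and Corollary 3.2.* If $\Phi$ has invariant action density $\phi^2$, invariance gives $\Pi^\Phi[\Phi\cdot\nabla_a\log\phi]=2\int|\nabla_a\phi|^2$. By Cauchy–Schwarz, $\Pi^\Phi\|\Phi\|^2\ge4\int|\nabla_a\phi|^2$, with equality for $\Phi=2\nabla_a\log\phi$. The Rayleigh principle now gives (2).

Fix $x$ and write $\Psi_k(x,\cdot)=2\nabla\log\phi_k$. Then (1) is the iteration of Lemma A.1 with

$$
W_k=\frac{(r+h^{-1}e^{-\beta h}P_hV_k)(x,\cdot)}{2\lambda_0},\qquad J_k=\frac{V_k(x)}{2\lambda_0h}.
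$$

The $W_k$ are nondecreasing. They converge uniformly because $P_h$ has a uniformly bounded transition density and $V_k\to V_\infty$ in $L^1$. Since $\mu_i[V_\infty](x)=2\lambda_0(\omega_i(W_\infty)-\lim J_k)$, the lemma gives (3).

For every bounded $V$ and every policy $\Phi$, (2) gives

$$
(I-e^{-\beta h}\Pi^\Phi P_h)(V^\Phi-V)=h\,\Pi^\Phi\big[w[V]-\tfrac{\lambda_0}2\|\Phi\|^2\big]\le h\sup_x\mu_0[V].
$$

Hence $V^*-V\le\sup_x\mu_0[V]/\beta_h$. Taking $V=V_\infty$ proves the optimality claim. Taking $V=V_k$ gives

$$
w[V_\infty]\le w[V_k]+\frac{\sup_x\mu_0[V_k]}{e^{\beta h}-1},
$$

so (4) excludes the second case of (3).

For Corollary 3.2, apply Lemma A.1 with $W_k\equiv r/(2\lambda_0)$. The variational formula above also shows that $V^*=\mathcal E_0/\beta_h$. □

## B ONE-STEP ESTIMATES ON THE CIRCLE

We use the notation of Section 5, and constants depend only on $\underline\eta$. Call an admissible pair *anchored* if $p\in[2/5,1/2]$ and $u\le-10$ somewhere in $[2/5,3/5]$. For such a pair, $0<E\le G<16$.

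**Lemma B.1 (Shape).**

(i) *For an admissible pair and $0\le y<\min\{p,1\}$,*

$$
u(y)\le\frac1{p-y},\qquad\phi(y)\ge\cos(\sqrt G\,y)\ge1-y/p .
$$

(ii) *An anchored pair has a point $s$, its* saddle*, such that $u(s)=0$, $u>-10$ on $[0,s]$, and $u\le10$ on $[s,1]$. Consequently, $\phi(y')\le C\phi(y)$ whenever $y'$ lies between $y$ and $s$. Moreover,*

$$
\phi(s)\le Ce^{-b},\qquad\phi+|\phi'|\le C\ \text{ on }[0,s],\qquad\max_{[0,y]}\phi\le C(1+\phi(y)), \tag{15}
$$

$$
v\le C(1+\phi^{-2}),\qquad d\ge-C\delta(1+\phi^{-2}). \tag{16}
$$

*Proof.* The Prüfer angle $\vartheta=\arctan(u/\sqrt G)$ satisfies $\vartheta(0)=0$ and $\vartheta'\le\sqrt G$. Hence $u\le\sqrt G\tan(\sqrt Gy)\le1/(p-y)$. Integrating gives the bounds on $\phi$ in (i).

For (ii), $\vartheta$ increases by at most $3\pi/4$ over an interval of length $3/5$, while $\arctan(10/\sqrt G)>3\pi/8$. So $u(y)\le-10$ implies $u\le10$ on $[y,y+3/5]$. Apply this at the first point $s'$ where $u=-10$, and at a point of $[2/5,3/5]$ where $u\le-10$. We obtain $u\le10$ on $[s',1]$. Let $s$ be the last zero of $u$ before $s'$.

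The bounds on $\phi$ follow from $\phi'=-u\phi$. The lower bound on $\phi'$ uses $\phi''\ge-G\phi$ and $\phi'(0)=0$. Finally, (16) follows from (5), (7) and (15). □

For an anchored pair, define the *flux*

$$
F=\int_0^s(E\phi^2-\phi'^2)=\int_0^s(R-\delta)\phi^2=\int_s^1(\phi'^2-E\phi^2). \tag{17}
$$

By (15), $|F|\le C$.

**Lemma B.2 (Halving of a large drift).** *There is a constant $C_1$ with the following property. Let $(u,G)$ be anchored. Let $f>0$ satisfy $|f'|\le Hf/100$ and $|u+f|\le H$ on an interval $I$, and put $f_+=(1-\eta/2)f$.*

(a) *If $I=[0,y]$ and $H\ge C_1e^{2b}$, then $|u_++f_+|\le H$ on $I$.*

(b) *If $I=[s,1]$ and $H\ge C_1$, then*

$$
|u_++f_+-\eta F\phi^{-2}|\le H\ \text{ on }[s,1],\qquad|u_+-\eta F\phi^{-2}|\le C\big(1+\max_{[0,s]}u^2\big)\ \text{ on }[0,s].
$$

*Proof.* In case (a), put $\tilde v=v$. In case (b), put

$$
\tilde v=v-F\phi^{-2}=\phi^{-2}\int_s^y(E-u^2)\phi^2=u+\phi^{-2}\int_s^y(R-\delta)\phi^2 .
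$$

In both cases $\tilde v$ solves (6), and $u$ and $\tilde v$ vanish at the left end of $I$. For large $C_1$, Lemma B.1(ii) gives $u-H\le\tilde v\le H/4$ on $I$. The function $\zeta=\tilde v+f/2$ starts in $[0,H/2]$ and satisfies

$$
\zeta'=u\big(2\zeta-(u+f)\big)+E+f'/2 .
$$

Where $\zeta=H$, we have $f\ge3H/2$, so $u\le-f/3\le-H/2$. There $\zeta'\le-|u|H+E+3|u|H/200<0$. Where $\zeta=-H$, we have $u\le\tilde v+H=-f/2$. There $\zeta'\ge Hf/2-Hf/200>0$.

Thus $|\zeta|\le H$ on $I$. The claimed bounds on $I$ are bounds on $(1-\eta)(u+f)+\eta\zeta$, so they follow. The bound on $[0,s]$ follows from the first integral formula for $\tilde v$ and Lemma B.1(ii). □

**Lemma B.3 (Growth of a wall).**

(i) *For an admissible pair with $p\in[2/5,1/2]$,*

$$
\int_0^pR\phi^2\ge\int_0^pR\phi\cos(\sqrt Gy)\,dy=\sqrt G\,\phi(p).
$$

(ii) *For an anchored pair, put $\nu=\min_{[0,p]}\phi$. Then $\min_{[0,p]}\phi_+\ge c\nu$.*

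*There is $c_1>0$ such that the following also hold for anchored pairs with $\delta\le c_1\nu^2$.*

(iii) *We have $d\ge-1$ on $[0,1]$, and $d\ge c\,\phi(p)\phi^{-2}-1$ on $[p,1]$. If $s\ge p$, then $F\ge c\nu$.*

(iv) *If $u\ge-M$ on $[0,y]$ with $M\ge2$, then $u_+\ge-(1-\eta/2)M$ on $[0,y]$.*

(v) *If $u\ge-2$ on $[0,p]$, then $\phi_+(p)\le(1-c)\phi(p)$.*

*Proof.* (i) Multiply $\phi''+G\phi=R\phi$ by $\cos(\sqrt Gy)$, integrate by parts, and use Lemma B.1(i).

(ii) For $y\le p$, Wirtinger's inequality gives $\int_0^y\phi'^2\ge G\int_0^y(\phi-\phi(y))^2$. With $E\le G$ and (5), this yields $v(y)\le2G\phi(y)^{-1}\int_0^y\phi$. The same bound holds for $u$, because $\phi''\ge-G\phi$. By (15), $u_+\le C/\nu$ on $[0,p]$.

The pair $(u_+,G)$ is admissible, so $\phi_+\ge\nu$ on $[0,(1-\nu)p]$ by Lemma B.1(i). Over the remaining interval, $\log\phi_+$ drops by at most $C$.

(iii) On $[0,p]$, use (16). On $[p,1]$, formulas (7) and (15) and part (i) give $d\ge(c\phi(p)-C\delta)\phi^{-2}-C\delta$. In the same way, $F\ge c\phi(p)-C\delta$ if $s\ge p$. Now take $c_1$ small.

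(iv) We have $v(0)=0$. At a point where $v=-M/2$, part (iii) gives $u\le v+1\le0$. Then (6) gives $v'=|u|(M+u)+E>0$. Hence $v\ge-M/2$ on $[0,y]$.

(v) Here $|\phi'|\le C$ on $[0,p]$. Together with Lemma B.1(i) and $u\ge-2$, this gives

$$
c\big(\phi(p)+p-t\big)\le\phi(t)\le\phi(p)+C(p-t),\qquad 0\le t\le p .
$$

Therefore $\phi(t)\int_t^p\phi^{-2}\ge c(p-t)/\phi(p)\ge c\cos(\sqrt Gt)/\phi(p)$. By (7), Fubini's theorem and (i),

$$
\int_0^pd\ \ge\int_0^pR(t)\phi(t)^2\Big(\int_t^p\phi^{-2}\Big)dt-C\delta\nu^{-2}\ \ge\ c-Cc_1 .
$$

Since $\phi_+(p)=\phi(p)\exp(-\eta\int_0^pd)$, the claim follows for small $c_1$. □

**Lemma B.4 (The dominant well fills its room).** *Let $z\in[2/5,1/2]$, $M\ge2$ and $\varepsilon\in(0,1)$, and suppose that $|u_0|\le M$ on $[1-z,1]$. Suppose that for $0\le k\le k_*$ the iterates are anchored, with $s_k\le1-z$ and $\phi_k\ge1$ on $[1-z,1]$. Then $p_k\ge z-\varepsilon$ whenever $C\log(M/\varepsilon)\le k\le k_*$.*

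*Proof.* Reflect, keeping the same letters. By (15)–(16), there is a constant $C_2$ such that $\int\phi_k^2\le C_2$, and such that $u_k\ge-C_2$ and $\xi_k:=u_{k+1}-u_k\le C_2$ on $[0,z]$. For $k<k_*$, expanding $(u_{k+1}+C_2)(C_2-\xi_k)\ge0$ gives $u_{k+1}\xi_k\le C_2u_k+C_2^2$. Hence

$$
\xi_k^2=u_k^2-u_{k+1}^2+2u_{k+1}\xi_k\le u_k^2-u_{k+1}^2+C(|u_k|+1)\quad\text{on }[0,z].
$$

For $0<\rho\le1/10$, take a piecewise linear cutoff $\chi$ supported in $[z-3\rho,z]$, equal to one on $[z-2\rho,z-\rho]$, with $|\chi'|\le1/\rho$. Put $X_k=\int\chi^2u_k^2$ and $Y_k=\int\chi^2R_k\ge0$. Integration by parts gives $X_k/2-C/\rho\le Y_k\le2X_k+C/\rho$. By (8),

$$
X_{k+1}+Y_{k+1}\le X_k+(1-\eta_k)Y_k+C(\sqrt{X_k}+1)\le(1-c)(X_k+Y_k)+C/\rho .
$$

So $X_k\le C/\rho$ for $k\ge C\log M$, simultaneously for all $\rho$.

At such a time, if $p_k<z$, choose $\rho=z-p_k$. Then $\int_{p_k-\rho}^{p_k}|u_k|\le C$, so $\phi_k(p_k)\ge c\,\phi_k(p_k-\rho)\ge c\rho$. Lemma B.3(i) and (7) give $\delta_k\ge c\rho$. Thus $p_{k+1}-p_k\ge c(z-p_k)$, which proves the lemma. □

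## C PROOFS FOR THE STAGE DYNAMICS

Put

$$
f_k=\gamma_kf,\qquad\varepsilon=L^{-1/2},\qquad y^*=1-z-\varepsilon .
$$

We have $2^{-k}\le\gamma_k\le e^{-ck}$. By (S1), $\log n\le\ell\ll m=n^{o(1)}$. No constant below depends on $\kappa$. We choose $\kappa$ last, so that $n^C\le L^{1/10}$ for each of the finitely many exponents $C$ that occur. We then take $L$ large.

### C.1 PROOF OF PROPOSITION 5.2

**Step 1: global bounds.** We claim that for $k\le\min\{\tau,n^2\}$,

$$
|u_k+f_k|\le H_k:=\max\Big\{100e^m,\ C_1\max_{j<k}e^{2b_j}\Big\}\quad\text{on }[0,1]. \tag{18}
$$

We also claim that $(u_k,G_k)$ is anchored, with

$$
p_k\le z+2\varepsilon,\qquad s_k<1-z,\qquad\phi_k\ge1\ \text{ on }[1-z,1]. \tag{19}
$$

For $k=0$, (18) follows from (S2). Suppose that it holds at time $k$. We have $H_k\le\exp(3L^{1/4})$, while (S4) gives

$$
\log f_k(y^*)\ge L^{1/2}/m-n^2\ge L^{2/5}. \tag{20}
$$

Hence $u_k(y^*)\le-1/\varepsilon$. Lemma B.1(i), applied to the reflection, gives $p_k\le z+2\varepsilon$. So the pair is anchored and $s_k<y^*$. For $y\ge1-z$, we have $\log\phi_k(y)\ge\gamma_k(e^L-1)-H_k>0$. This proves (19). Lemma B.2(a) gives (18) at time $k+1$.

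**Step 2: the value freezes.** By (S2) and (S4), $|u_0|\le e^m+1$ on $[1-z,1]$. Lemma B.4 gives an integer $k_1\le Cm$ such that

$$
z-\varepsilon\le p_k\le z+2\varepsilon\qquad\text{for }k_1\le k\le\min\{\tau,n^2\}. \tag{21}
$$

**Step 3: the ramp recedes.** Put $y_1=z-1/n$. Since $u(0)=0$, (S3) gives $f(0)\le2n$, and therefore $n/m^2-2\le\psi(y_1)\le2n$. Let $k_0$ be the last $k$ with $f_k(y_1)\ge n^4$. Then $cn/m^2\le k_0\le Cn$. In particular, $k_0=n^{1+o(1)}>k_1$.

We claim that for $k\le k_0$,

$$
|u_k+f_k|\le n^3\ \text{ on }[0,z+1/m],\qquad e^{b_k}\le Cn. \tag{22}
$$

Suppose that this holds before time $k$. Then $k\le\tau$, and the first bound at time $k$ follows from (S3) and Lemma B.2(a). For the second bound there are two cases.

- If $k<k_1$, then (S5) gives $f_k(y_0)\ge\exp(m^2-k_1)\ge n^4$, and $y_0\le p_k-1/\ell$.
- If $k\ge k_1$, then $f_k(y_1)\ge n^4$, and $y_1\le p_k-1/(2n)$ by (21).

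In both cases $u_k\le-10$ at a point of $[0,p_k-1/(2n)]$, and the saddle lies to the left of that point. Lemma B.1 gives $\min\phi_k\ge c\,\phi_k(s_k)\ge c/n$. This proves (22) and assertion (a).

**Step 4: a wall forms.** Put $\bar p=p_{k_0}$, $\bar G=G_{k_0}$ and $\nu_k=\min_{[0,\bar p]}\phi_k$. Let $C_*$ be a constant, fixed below, and consider the times

$$
k_0\le k<\min\{\tau,\ k_0+C_*\log n\}. \tag{23}
$$

At these times $(u_k,\bar G)$ is an anchored pair with reach $\bar p$. By (8) and (21), its gain is

$$
\bar G-E_k=\bar G-G_k+(G_k-G_{k+1})/\eta_k\le C\varepsilon . \tag{24}
$$

By (22) and Lemma B.3(ii), both $\nu_k$ and $\nu_{k+1}$ are at least $n^{-C(1+C_*)}$. Since $\kappa$ is chosen after $C_*$, all parts of Lemma B.3 apply to $(u_k,\bar G)$.

We first prove (c) at the times (23). If $b_k\ge n^{1/5}$, then $\phi_k(s_k)\le Ce^{-b_k}\ll\nu_k$, so $s_k>\bar p$. Since $|\phi_k'|\le C$ on $[0,s_k]$,

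$$
\int_{\bar p}^{s_k}\phi_k^{-2}\ge c\Big(\frac1{\phi_k(s_k)}-\frac1{\phi_k(\bar p)}\Big)\ge ce^{b_k}.
$$

Lemma B.3(iii) now gives

$$
b_{k+1}\ge\int_0^{s_k}u_{k+1}\ge c\nu_ke^{b_k}-C\ge e^{b_k/2}>L^{1/4}.
$$

Next, $f_{k_0}(y_1)\le2n^4$. By (S3) and (22), the bound

$$
u_k\ge-Cn^4\exp\big(2n\max\{y-z,0\}\big)\ \text{ on }[0,y],\qquad 0\le y\le z+1/m, \tag{25}
$$

holds at $k=k_0$. By Lemma B.3(iv), every update made at a time in (23) preserves it.

Suppose that $\tau\ge k_0+C_*\log n$. Then the following happen in turn.

1. By Lemma B.3(iv), after $C\log n$ steps we have $u_k\ge-2$ on $[0,z+2/n]$, and this persists. In particular, $\phi_k(\bar p)\le C$.
2. By Lemma B.3(v), after $C\log n$ more steps we have $\phi_k(\bar p)\le n^{-3}$.
3. At that time $\phi_k\le C\phi_k(\bar p)$ on $[\bar p,\bar p+1/n]$. Lemma B.3(iii) gives $b_{k+1}\ge\int_0^{\bar p+1/n}u_{k+1}\ge cn^2$.
4. By the case of (c) just proved, $\tau\le k+2$.

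The constants in these four statements do not depend on $C_*$. Taking $C_*$ large gives a contradiction, which proves (b). Every $k\in[k_0,\tau)$ therefore lies in (23), and (c) follows in view of (a). □

### C.2 PROOF OF PROPOSITION 5.3

Write $b=b_K$, $\sigma=e^b$ and $M=\gamma_{K+2}e^L$. For every fixed $C$ and large $L$,

$$
e^m+n^C+L^C\le\sigma,\qquad\sigma^C\le\exp(L^{1/100}),\qquad\log M=(1+o(1))L . \tag{26}
$$

Put $y_2=z+20b/n$, so that $y_2-z=o(1/m)$. We have $n^4\le f_{k_0}(y_1)\le2n^4$ and $0\le K-k_0\le C\log n$. So (S3) gives, for $k\in\{K+1,K+2\}$,

$$
f_k(y_2)\ge\sigma^9,\qquad f_k\le\sigma^{41}\ \text{ on }[0,y_2]. \tag{27}
$$

**Step 1: the left well becomes dominant.** By Proposition 5.2(c), $b_j<n^{1/5}$ for $j<K$. Thus (18) gives $|u_{K+1}+f_{K+1}|\le C_1\sigma^2$, and

$$
\sigma^{1/2}\le b_{K+1}\le C_1\sigma^2 .
$$

In this proof, let $s_1$ and $F_1$ denote the saddle and flux at time $K+1$. Put $g=\eta_{K+1}F_1\phi_{K+1}^{-2}$. On $[0,s_1]$, both $|u_{K+1}|$ and $f_{K+1}$ are at most $C\sigma^2$. Lemma B.2(b) therefore gives

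$$
|u_{K+2}+f_{K+2}-g|\le\sigma^5\quad\text{on }[0,1]. \tag{28}
$$

For $y\ge y_2$, we have $\log\phi_{K+1}(y)\ge c\sigma^9/n-C_1\sigma^2$. Hence $|g|\le1$ on $[y_2,1]$.

By (20), (27) and (28), $u_{K+2}(y^*)\le-1/\varepsilon$ and $u_{K+2}(y_2)\le-10$. As in (19), it follows that $p_{K+2}\le z+2\varepsilon$. The pair at time $K+2$ is anchored, and its saddle $s_2$ satisfies $s_2<y_2$.

Thus (24) also holds at $k=K+1$. We have $\nu_{K+1}\ge n^{-C}$, and so $s_1>\bar p$. Lemma B.3(ii)–(iii) gives $\nu_{K+2}\ge n^{-C}$ and $F_1\ge n^{-C}$. Therefore

$$
g>0,\qquad\log g(s_1)\ge\sigma^{1/2}. \tag{29}
$$

On $[s_2,y_2]$ we have $u_{K+2}\le10$. With (27)–(28), this gives

$$
g\le\sigma^{42}\quad\text{and}\quad|u_{K+2}+f_{K+2}|\le\sigma^{42}\qquad\text{on }[s_2,1]. \tag{30}
$$

In particular, $s_1<s_2$.

Let $\mathcal G(t)=\int_t^1g$. On $[0,y_2]$, we have $|(\log g)'|=2|u_{K+1}|\le\sigma^{42}$. If $g(t)\ge e$, then $[t,t+\sigma^{-42}]\subset[0,y_2]$, because $g\le1$ on $[y_2,1]$. Also $g(t')\le Cg(t)$ for $s_1\le t\le t'$. Hence

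$$
g(t)\ge c\,\mathcal G(t)\ \text{ if }t\ge s_1,\qquad g(t)\le C\sigma^{42}\mathcal G(t)\ \text{ if }g(t)\ge e. \tag{31}
$$

By (26), (29) and (31), $\mathcal G(s_1)\ge e^{2L}$. Integrating (28) and (30), and using (27), gives

$$
\int_t^{s_2}u_{K+2}=\mathcal G(t)+O(\sigma^{42})\quad(t\le s_2),\qquad-\int_{s_2}^1u_{K+2}=M+O(\sigma^{42}). \tag{32}
$$

From now on write $\phi=\phi_{K+2}$. By (32), $\phi(1)\le1$. So $\int\phi^2\le C$ by (15).

**Step 2: the right well is the worse one.** Apply Lemma B.3(i) and (7) to $(u_{K+2},\bar G)$. This gives

$$
\bar G-E_{K+2}\ge c\,\nu_{K+2}\ge n^{-C}\gg\varepsilon . \tag{33}
$$

By (8) and (21), there is a constant $C_3\ge1$ with

$$
p_{K+3}\ge z+3n^{-C_3}. \tag{34}
$$

We claim that the flux $F_2$ at time $K+2$ satisfies

$$
n^{-C}\phi(1)^2\le F_2\le C\phi(1)^2 . \tag{35}
$$

By Lemma B.1, $\phi\le C\phi(1)$ on $[s_2,1]$ and $\int_{s_2}^1\phi^2\ge c\,\phi(1)^2$. Since $R\ge0$, we have $\int_{s_2}^1\phi'^2\le\bar G\int_{s_2}^1\phi^2$. With (17), this gives the upper bound.

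For the lower bound, put $t=y^*-\varepsilon$. By (S4), (20) and (30), $u_{K+2}\le-\frac12\exp(L^{2/5})$ on $[t,y^*]$. Hence $\phi\le\varepsilon\phi(1)$ on $[s_2,t]$. Wirtinger's inequality and (21) give

$$
\int_t^1\phi'^2\ge\frac{\pi^2}{4(z+2\varepsilon)^2}\int_t^1(\phi-\phi(t))^2\ge\bar G\int_{s_2}^1\phi^2-C\varepsilon\phi(1)^2 .
$$

With (17) and (33), this proves (35).

**Step 3: the new profile.** Define

$$
u^\sharp(y)=-u_{K+3}(1-y),\qquad f^\sharp(y)=e^{\psi^\sharp(y)}=\eta_{K+2}F_2\,\phi(1-y)^{-2}.
$$

Then $|\psi^\sharp(0)|\le C\log n$ and $\psi^{\sharp\prime}(y)=-2u_{K+2}(1-y)$. Put $\hat f(y)=f_{K+2}(1-y)$. By (30) and Lemma B.2(b), on $[0,1-s_2]$ we have

$$
\psi^{\sharp\prime}\ge-20,\qquad|\psi^{\sharp\prime}-2\hat f|\le2\sigma^{42},\qquad|u^\sharp+f^\sharp|\le\hat f+\sigma^{42}. \tag{36}
$$

Condition (S2) implies $f\le Ce^{m+L}$, and we have $g\le Ce^{2b_{K+1}}$. So $\|u_{K+2}\|_\infty\le\exp(\sigma^3)$. By Lemma B.2(b), both $|\psi^{\sharp\prime}|$ and $|u^\sharp+f^\sharp|$ are at most $\exp(\sigma^4)$ on $[0,1]$.

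The maximum of $\psi^\sharp$ is $\psi^\sharp(1-s_2)+O(1)$, which equals $2M+O(\sigma^{42})$ by (32). The Lipschitz bound shows that $L^\sharp=\log\int f^\sharp$ differs from this maximum by $O(\sigma^4)$. Thus

$$
L^\sharp=(2+o(1))M,\qquad\ell^\sharp=(1+o(1))L,\qquad\exp(L^{1/11})\le m^\sharp\le\exp(L^{1/9}).
$$

By (26), $m^\sharp$ exceeds every fixed power of $\sigma$. This proves (S2) and the first half of (9).

**Step 4: the new cliff.** For $t\le s_2$, (32) gives

$$
\psi^\sharp(1-t)=2M-2\mathcal G(t)+O(\sigma^{42}).
$$

This is negative for $t\le s_1$ and positive at $t=s_2$. Let $z^\sharp\in(s_1,s_2)$ be its first zero. Then $\mathcal G(z^\sharp)=(1+o(1))M$, and (31) gives

$$
cM\le g(z^\sharp)\le C\sigma^{42}M .
$$

For $t\in[z^\sharp,z^\sharp+1/m^\sharp]$, we have $g(t)=(1+o(1))g(z^\sharp)$ and $-\psi^{\sharp\prime}(1-t)=2g(t)+O(\sigma^{42})$. This proves (S4).

To locate the cliff, put $\alpha=z^\sharp-z$. By (29), and by (25) at time $K+1$,

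$$
\tfrac12\sigma^{1/2}\le\log\frac{g(s_1)}{g(z^\sharp)}=-2\int_{s_1}^{z^\sharp}u_{K+1}\le Cn^4\exp\big(2n\max\{\alpha,0\}\big).
$$

Together with $z^\sharp<y_2$, this gives

$$
\frac b{5n}\le\alpha\le\frac{20b}n . \tag{37}
$$

In particular, $2/5\le z^\sharp\le1/2-1/\ell+1/m\le1/2-1/\ell^\sharp$.

**Step 5: the new ramp.** By (S4) for the original stage, $\hat f\le1$ on $[0,z]$ and $\hat f(z)=\gamma_{K+2}$. On $[z,z+1/m]$, the derivative of $\log\hat f$ lies in $[L/m,Lm]$. By (37),

$$
\log\hat f(z^\sharp)=L\,b\,n^{-1+o(1)}\ge L^{9/10}.
$$

So (36) gives $n^\sharp=\psi^{\sharp\prime}(z^\sharp)=(2+o(1))\hat f(z^\sharp)$. This proves the second half of (9). It also completes (S1), because $L^{9/10}\le\log n^\sharp\le Ln^{-2/5+o(1)}$.

Within distance $1/m^\sharp$ of $z^\sharp$, we have $\hat f=(1+o(1))\hat f(z^\sharp)$. On $[0,z^\sharp]$, we have $\hat f\le\hat f(z^\sharp)$. Hence (36) gives the derivative and error bounds in (S3). It also gives

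$$
\psi^\sharp(z^\sharp)\ge\psi^\sharp(0)-10+\frac{n^\sharp}{2m^\sharp}\ge\frac{n^\sharp}{(m^\sharp)^2}.
$$

Finally, take $y_0^\sharp=z+2n^{-C_3}$. By (34), $y_0^\sharp\le p_{K+3}-1/\ell^\sharp$. By (36),

$$
\psi^\sharp(y_0^\sharp)\ge\psi^\sharp(0)-2\sigma^{42}+2n^{-C_3}\hat f(z+n^{-C_3})\ge\exp(L^{1/2})\ge(m^\sharp)^2 .
$$

This is (S5). □

## D PROOF OF THEOREM 4.1

It suffices to treat $d_a=1$ and $N=1$. The iteration commutes with $u(y)\mapsto Nu(Ny)$, which multiplies $E$ by $N^2$. It also preserves fields of the form $(-2u(a_1),0,\dots,0)$.

### D.1 TARGET WINDOWS

Fix $p_0\in[2/5,1/2)$ with $G_0=(\pi/2p_0)^2\le(1+\epsilon)\pi^2$. Let $\Lambda_0$ be large, depending on $p_0$ and $\underline\eta$. Put $T_0=0$ and $K_0=\lceil\exp((\log\Lambda_0)^{3/4})\rceil$, and define

$$
T_{j+1}=T_j+K_j+3,\qquad\Lambda_{j+1}=2e^{\Lambda_j}\prod_{k=T_j}^{T_j+K_j+1}\Big(1-\frac{\eta_k}2\Big),\qquad K_{j+1}=\big\lceil\exp(\Lambda_jK_j^{-5/8})\big\rceil .
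$$

By induction,

$$
\exp\big((\log\Lambda_j)^{1/2}\big)\le K_j\le\Lambda_j^{1/4},\qquad\Lambda_{j+1}\ge e^{\Lambda_j/2},\qquad T_{j+1}\le\Lambda_j^{1/2}. \tag{38}
$$

For any initial $u_0$, let $u_k^{(j)}$ be $u_{T_j+k}$ reflected $j$ times. Define

$$
\mathcal M_j=\log\Big(1+\int|u_0^{(j)}|\Big),\qquad\mathcal B_j=\max_{0\le k\le K_j}b\big(u_k^{(j)}\big).
$$

By (5), both are continuous functions of $u_0$ in the supremum norm.

Suppose that $(u_0^{(j)},G_{T_j})$ is a stage with $L/\Lambda_j\in[1/4,4]$. Then $\mathcal M_j=L+o(1)$ by (S2). By (38),

$$
2\log n<K_j^{1/4}<K_j^{1/2}<L^{1/4}.
$$

Proposition 5.2 therefore gives

$$
n\le K_j^{1/2}\ \Longrightarrow\ \mathcal B_j>K_j^{1/2},\qquad\qquad n\ge K_j^{3/2}\ \Longrightarrow\ \mathcal B_j<K_j^{1/4}. \tag{39}
$$

Suppose in addition that $\mathcal B_j\in[K_j^{1/4},K_j^{1/2}]$. Then $k_0<K_j<\tau$, so $K_j=n^{1+o(1)}$ and $\mathcal B_j\in[n^{1/5},n^{3/5}]$. By Proposition 5.2(c), the maximum defining $\mathcal B_j$ is attained at $k=K_j=\tau-1$. Proposition 5.3 then shows that $(u_0^{(j+1)},G_{T_{j+1}})$ is a stage with

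$$
L^\sharp=\Lambda_{j+1}\exp\big(\mathcal M_j-\Lambda_j+o(1)\big),\qquad\log n^\sharp=\Lambda_j\,\mathcal B_j\,K_j^{-1+o(1)}. \tag{40}
$$

### D.2 A SQUARE OF INITIAL STAGES

Put $\theta=(1/2-p_0)/4$ and $z=1/2-2\theta$. Constants in this subsection may depend on $\theta$. Choose smooth functions on $[0,1]$ as follows.

- $\psi_1=y-1/5$ on $[0,1/2]$, and $\psi_1=0$ on $[1/2+\theta,1]$.
- $\psi_2=0$ on $[0,1/2]$, $\psi_2=1-z-y$ on $[1/2+\theta,1]$, and $\max\psi_2=1$.
- $0\le\chi\le1$ vanishes near $0$ and on $[1/2+3\theta,1]$. It is nondecreasing on $[0,1/10]$ and equals one on $[1/10,1-z]$.
- $\omega=\sqrt{G_0}\tan\vartheta$ takes values in $[0,\Lambda_0^2]$. It vanishes on $[0,1/2-\theta]$ and equals $\Lambda_0^2$ on $[1/2,1/2+3\theta]$. The angle satisfies $\vartheta'\ge-\sqrt{G_0}$, is linear near $1$, and has $\vartheta(1)=0$.

The last choice is possible because $1/2-3\theta>p_0$. It ensures that $\omega^2+\omega'+G_0\ge0$.

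For $\xi\in Q=[-1,1]^2$, set

$$
\Lambda=(1+\xi_1/2)\Lambda_0,\qquad n=K_0^{1-\xi_2/2},\qquad\psi=n\psi_1+\Lambda\psi_2,\qquad u_0=-\chi e^\psi-\omega .
$$

The function $u_0$ has a smooth odd 2-periodic extension and depends continuously on $\xi$. With $f=e^\psi$,

$$
R_0=(\chi f)^2+2\omega\chi f+(\chi f)'+(\omega^2+\omega'+G_0).
$$

Outside $[1/2,1/2+3\theta]$, we have $(\chi f)'\ge0$. Inside, $(\chi f)'\ge-C\Lambda\chi f-C$, while $\omega=\Lambda_0^2$ and $\omega'=0$. Thus $R_0\ge0$.

We have $L=(1+o(1))\Lambda$. Also $|u_0+f|\le1+\Lambda_0^2\le e^m$ on $[0,1]$, and $|u_0+f|\le1$ on $[0,z+1/m]$. The ramp and the cliff are linear, with slopes $n$ and $-\Lambda$. So (S1)–(S5) hold, with $y_0=3/10$.

### D.3 SELECTION OF AN ORBIT

We use a covering argument of the kind found in Zgliczyński & Gidea (2004). Let $\iota_j$ be the affine map sending $K_j^{1/4}$ to $-1$ and $K_j^{1/2}$ to $1$. Define continuous maps $Q\to\mathbb R^2$ by

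$$
\Xi_{-1}(\xi)=\xi,\qquad\Xi_j=\big(\mathcal M_j-\Lambda_j,\ (-1)^j\iota_j(\mathcal B_j)\big)\quad(j\ge0).
$$

Let $Q_j$ be the compact set on which $|\Xi_i|_\infty\le1$ for $-1\le i\le j$. Let $\Omega_j$ be the open subset of $\mathbb R^2$ on which all these inequalities are strict.

By Section D.2, (40) and induction, for $\xi\in Q_j$ the pair $(u_0^{(j+1)},G_{T_{j+1}})$ is a stage with $L/\Lambda_{j+1}\in[1/4,4]$. We claim that for each coordinate $i\in\{1,2\}$,

$$
\xi\in Q_j\ \text{ and }\ \Xi_j^i(\xi)=\pm1\quad\Longrightarrow\quad\pm\,\Xi_{j+1}^i(\xi)>1 . \tag{41}
$$

For $j=-1$, this follows from the definitions of $\Lambda$ and $n$ and from (39). Let $j\ge0$. For the first coordinate, (40) gives $L^\sharp=e^{\pm1+o(1)}\Lambda_{j+1}$. For the second coordinate, (40) gives:

- If $\mathcal B_j=K_j^{1/4}$, then $\log n^\sharp=\Lambda_jK_j^{-3/4+o(1)}\le\frac12\log K_{j+1}$.
- If $\mathcal B_j=K_j^{1/2}$, then $\log n^\sharp=\Lambda_jK_j^{-1/2+o(1)}\ge\frac32\log K_{j+1}$.

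Applying (39) at index $j+1$ proves (41).

At a point of $\partial\Omega_j\subset Q_j$, we have $|\Xi_i|_\infty=1$ for some $i\le j$. By (41), this index must be $j$. Again by (41), the straight-line homotopy from $\Xi_j$ to $\Xi_{j+1}$ has no zero on $\partial\Omega_j$. Excision and homotopy invariance of the Brouwer degree give

$$
\deg(\Xi_{j+1},\Omega_{j+1},0)=\deg(\Xi_{j+1},\Omega_j,0)=\deg(\Xi_j,\Omega_j,0)=\dots=1 .
$$

So every $Q_j$ is nonempty, and by compactness there is $\xi\in\bigcap_jQ_j$.

For this $\xi$, the iterate at each time $T_j$ is a stage up to reflection. By (19) and the monotonicity of the reach, $p_k\le1/2$ for all $k$. Hence $G_k\ge\pi^2$. Since $G_k$ converges, $\delta_k=(G_k-G_{k+1})/\eta_k\to0$, and therefore $\lim E_k\ge\pi^2$.

By policy improvement, $E_k$ is nonincreasing. Thus

$$
\pi^2\le E_k\le E_0\le G_0\le(1+\epsilon)\pi^2 .
$$

No iterate is optimal, so every improvement is strict. Since $J(\Psi_k)=-2\lambda_0E_k$, this proves the stated bounds on $J$.

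Finally, $\mathcal M_{j+1}\ge\Lambda_{j+1}-1$. With (38), this gives $\|\Psi_k\|_\infty\ge\exp(\exp k)$ at every time $k=T_{j+1}$. □
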